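\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\Nt}{N_{\mathrm{type}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Norming-Set Proof of Sample Complexity Bounds for\\ Structured Quantum State Tomography under Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum state tomography (QST) needs far fewer copies when the unknown state has low-dimensional structure. Qin recently stated a trace-norm guarantee for constrained least squares under depolarizing preparation and measurement noise. It covers ten state classes, from sparse and low-rank states to two-dimensional tensor networks, and is derived by covering arguments tailored to the classes. In this paper, we give one short proof for all of them. A count of monomials and Cramer's rule reduce the statistical error to finitely many directions, and Bernstein's inequality handles those. We obtain the stated rate and failure probability, with universal constants, once the number $M$ of shots per setting exceeds an explicit threshold. Below the threshold the bound has a second term, of order $1/M$. The original statement has no threshold, and we show that it is false without one, even for noiseless measurements with an exact spherical $3$-design.
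\end{abstract}

\section{Introduction}

Quantum state tomography (QST) is the task of estimating a density matrix from measurements on many copies of it. For $n$ qudits of local dimension $d$, the number of copies required is in general exponential in $n$. Low rank reduces the exponent \cite{haah,guta}. Tensor-network structure reduces the number of parameters to a polynomial in $n$, and least-squares estimation of such states has been analyzed in one dimension \cite{mpo,design} and in two \cite{peps}.

Qin, Lukens, Kirby and Zhu \cite{factor} gave a common error bound for several of these models. Qin \cite{qin} extended it to ten classes and to preparation and measurement noise of strengths $\lambda$ and $a$. The main result \cite[Theorem~1]{qin} states that, with probability $1-e^{-\Omega(\log\Nt)}$, the noise-aware least-squares estimator satisfies
\begin{equation}\label{eq:target}
\|\wh\rho-\rho^\star\|_1\le O\left(\sqrt{\frac{\big((1-a)\beta+a\alpha_2/K\big)\rank(\rho^\star)\log\Nt}{\alpha_1^2(1-a)^2(1-\lambda)^2M}}\right).
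\end{equation}
Here $\alpha_1,\alpha_2,\beta,K$ describe the measurements, $M$ is the number of shots per setting, and $\log\Nt$ is the complexity of the class. The statement is uniform, but its derivation proceeds by cases. It uses ten covering estimates, canonical forms for one-dimensional networks, bounds on the site tensors for two-dimensional ones, several ways of passing from a net to the whole class, and a perturbation inequality for pure states. This raises the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering\textbf{Question}: Is there one elementary argument that treats all of these classes at once?}}
\end{center}

In this paper, we give such an argument. It uses only the fact that each class is parameterized by polynomials. High tensor powers of the possible error directions then span a space of small dimension, and a basis of maximal volume in that space controls every linear functional up to a factor of $6$. The complete proof consists of the parameter counts in Section~\ref{sec:states} and Appendices~\ref{app:lemma} and~\ref{app:aware}. Its only outside input is the scalar Bernstein inequality.

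The statement of \cite{qin} needs a correction: \eqref{eq:target} is asserted for every $M$, and in that generality it is false (Proposition~\ref{prop:counter}). We prove \eqref{eq:target} for all ten classes and arbitrary measurements when $M$ exceeds an explicit threshold, and a two-term bound for every $M$. The measurement parameters are understood as they are used in the proofs of \cite{qin}; Section~\ref{sec:quality} gives the details.

The tools have a history. Points of maximal determinant (Fekete points) and the device of raising to a power are standard in polynomial approximation \cite{bloom}. Barvinok \cite{barvinok} used tensor powers to discretize linear functionals on compact sets. Altschuler and Parrilo \cite{ap} used the resulting \emph{norming sets} in place of nets on algebraic varieties. Closest to our argument is the work of Zhang and Kileel \cite{zk} on sketching polynomial images, including tensor networks. For $P$ parameters and degree $m$, they obtain norming sets of log-cardinality $O(P\log(2Pm))$ from Hilbert-function and B\'ezout bounds. That estimate would lose a factor of $\log d^n$ against $\log\Nt$ for low-rank states. We need only linear functionals, for which normalizing the error costs nothing, and a direct count gives $O(P\log(2m))$.

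\subsection{Notation}

We write $D=d^n$, $[K]=\{1,\dots,K\}$ and $\ip{A}{B}=\trace(A^\dagger B)$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are universal.

\section{Quantum System and Observation Model}

We use the model of \cite{qin}. There are $Q$ positive operator-valued measures (POVMs) $\{A_{q,k}\}_{k\in[K]}$, $q\in[Q]$, so $A_{q,k}\succeq0$ and $\sum_kA_{q,k}=I$. Put $\cA U=(\ip{A_{q,k}}{U})_{q,k}$. Preparation noise turns a state $\rho$ into $(1-\lambda)\rho+\lambda I/D$, and measurement noise turns $A_{q,k}$ into $(1-a)A_{q,k}+aI/K$. The vector of outcome probabilities is therefore
\begin{equation}\label{eq:p}
p(\rho)=\kappa\,\cA\rho+(1-a)\lambda\,\cA(I/D)+\frac aK\mathbf 1,\qquad \kappa=(1-a)(1-\lambda).
\end{equation}
Each POVM is applied to $M$ independent copies of the noisy version of the target $\rho^\star$. We write $\wh p$ for the vector of observed frequencies and $\eta=\wh p-p(\rho^\star)$ for the statistical error.

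\section{Polynomial Parameterizations of Structured Quantum States}\label{sec:states}

Say that a set $\X$ of density matrices has \emph{format} $(J,P,m)$, for positive integers $J,P,m$, if it is contained in the union of the images of $J$ polynomial maps $\R^P\to\C^{D\times D}$ of degree at most $m$. Define
\begin{equation}\label{eq:L0}
L_0=\log J+P\log\big(e(1+m^2)\big).
\end{equation}
Only containment is required, so positivity and normalization can be ignored when finding a format. A set of factors $F$ is identified with the set of states $FF^\dagger$, and a complex entry counts as two real parameters.

\paragraph*{General and low-rank states} A general state is linear in its $D^2$ entries. A state of rank at most $r$ is $FF^\dagger$, which is quadratic in $F\in\C^{D\times r}$.

\paragraph*{Tensor networks} The $n$ sites lie on a path or a grid. Let $R_v$ be the product of the bond dimensions at site $v$. A contraction is linear in each site tensor, so it has degree $n$.
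\begin{itemize}
\item A matrix product state (MPS) or projected entangled-pair state (PEPS) is $\psi\psi^\dagger$, where $\psi$ is a contraction of tensors with $dR_v$ entries.
\item A matrix product operator (MPO) or projected entangled-pair operator (PEPO) is itself a contraction of tensors with $d^2R_v$ entries.
\item The low-rank versions (LR-MPO, LR-PEPO) are $FF^\dagger$, where $F$ is built like $\psi$ except that one site also carries the column index $j$. Then $FF^\dagger$ is an MPO or PEPO with squared bond dimensions. Its site tensors are $X_v^{i}\otimes\overline{X_v^{i'}}$, and $\sum_jX_v^{i,j}\otimes\overline{X_v^{i',j}}$ at the special site.
\end{itemize}

\paragraph*{Sparse states} Matrices with at most $s$ nonzero entries lie in $\binom{D^2}{s}\le(eD^2/s)^s$ coordinate subspaces. If $F$ has $t$ nonzero entries (the class LR-S), then $FF^\dagger$ has at most $\min\{t^2,D^2\}$.

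\medskip
Table~\ref{tab} lists these formats next to the values of $\log\Nt$ from \cite[Table~1]{qin}. Substituting each row into \eqref{eq:L0} gives
\begin{equation}\label{eq:match}
L_0\le C_0\log\Nt\qquad\text{for a universal constant }C_0.
\end{equation}

\begin{table}[ht]
\centering
\caption{Formats of the ten classes. Logarithms in the last column are read as at least $1$, so that the entries remain meaningful at extreme parameter values.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccl}
\hline
\textbf{Class} & $J$ & $P$ & $m$ & $\log\Nt$\\
\hline
General & $1$ & $2D^2$ & $1$ & $D^2$\\
Low-rank & $1$ & $2Dr$ & $2$ & $Dr$\\
MPS, PEPS & $1$ & $2d\sum_vR_v$ & $2n$ & $d\sum_vR_v\log n$\\
MPO, PEPO & $1$ & $2d^2\sum_vR_v$ & $n$ & $d^2\sum_vR_v\log n$\\
LR-MPO, LR-PEPO & $1$ & $2d^2\sum_vR_v^2$ & $n$ & $d^2\sum_vR_v^2\log n$\\
Sparse & $\binom{D^2}{s}$ & $2s$ & $1$ & $s\log(D^2/s)$\\
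LR-S, with $s=\min\{t^2,D^2\}$ & $\binom{D^2}{s}$ & $2s$ & $1$ & $t^2\log(D^2/t^2)$\\
\hline
\end{tabular}
\end{table}

\section{Recovery Guarantees for Structured Quantum State Tomography}

\subsection{Measurement Parameters}\label{sec:quality}

Fix a class $\X$ with at least two elements and a target $\rho^\star\in\X$. The possible error directions form the compact set
\[
\T=\text{closure of }\left\{\frac{\rho-\rho^\star}{\|\rho-\rho^\star\|_F}:\ \rho\in\X,\ \rho\ne\rho^\star\right\}.
\]
Its elements are Hermitian and traceless. Let $\alpha_1>0$, $\alpha_2$ and $\beta$ be numbers such that, for all $U\in\T$ and $\sigma\in\{\rho^\star,I/D\}$,
\begin{equation}\label{eq:params}
\alpha_1\le\|\cA U\|_2^2\le\alpha_2,\qquad \sum_{q,k}\ip{A_{q,k}}{U}^2\ip{A_{q,k}}{\sigma}\le\beta.
\end{equation}
These are the inequalities used in \cite{qin}, where the constants are also uniform in $\rho^\star$. We abbreviate
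\[
V=(1-a)\beta+\frac{a\alpha_2}{K},\qquad b=\max_{U\in\T}\max_{q,k}|\ip{A_{q,k}}{U}|\le\sqrt{\alpha_2}.
\]

The displayed definition of $\beta$ in \cite{qin} mentions only $\sigma=\rho^\star$. The proof there applies it to $\sigma=I/D$ as well, and we follow that reading. The case $\sigma=I/D$ is not needed when $\lambda=0$. Under the narrower definition, our theorems hold with $(1-\lambda)\beta+\lambda\beta_0$ in place of $\beta$, where $\beta_0$ is the bound for $\sigma=I/D$. One can take $\beta_0=\alpha_2/K$ if all POVM elements have equal trace.

\subsection{Sample Complexity}

The following lemma is the only place where the structure of $\X$ is used.

\begin{lemma}[Norming sets of structured quantum-state classes]\label{lem:norming}
If $\X$ has format $(J,P,m)$, there is a set $\cN\subset\T$ with $|\cN|\le e^{L_0}$ such that every linear functional $\ell$ on $\C^{D\times D}$ satisfies
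\[
\max_{U\in\T}|\ell(U)|\le6\max_{U\in\cN}|\ell(U)|.
\]
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. Since $\cN$ is a subset of $\T$, the bounds \eqref{eq:params} apply directly to its points.

\paragraph*{Noise-aware estimation}
This estimator minimizes $f(\rho)=\|p(\rho)-\wh p\|_2^2$ over $\X$. Minimizing over factors $F$ and returning $FF^\dagger$ is the same problem.

\begin{theorem}\label{thm:aware}
Let $\X$ have format $(J,P,m)$, assume \eqref{eq:params}, and let $a,\lambda\in[0,1)$, $M\ge1$ and $L\ge L_0$. With probability at least $1-e^{-L}$, every $\wh\rho\in\X$ with $f(\wh\rho)\le f(\rho^\star)$, and hence every minimizer, satisfies
\begin{equation}\label{eq:main}
\|\wh\rho-\rho^\star\|_1\le\frac{24\sqrt{\rank(\rho^\star)}}{\alpha_1(1-a)(1-\lambda)}\,\varepsilon,
\qquad \varepsilon=\sqrt{\frac{6VL}{M}}+\frac{bL}{M}.
\end{equation}
In particular, take any class in Table~\ref{tab} and $L=C_0\log\Nt$. Then \eqref{eq:target} holds with probability at least $1-e^{-C_0\log\Nt}$ whenever
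\begin{equation}\label{eq:threshold}
M\ge b^2L/V.
\end{equation}
\end{theorem}

Appendix~\ref{app:aware} contains the proof. Two comparisons with \cite{qin} are useful.
\begin{itemize}
\item The term $bL/M$ is the linear term in Bernstein's inequality. The proof in \cite{qin} omits it, by applying a Gaussian tail bound to $\ip{\eta}{\cA U}$ at all deviations. Wherever that tail bound is valid, inserting it into Appendix~\ref{app:aware} gives \eqref{eq:target} with no threshold. A lower bound on $M$ of the same kind as \eqref{eq:threshold} appears for MPOs in \cite[Theorem~1]{design}.
\item Any polynomial parameterization may be used, and some improve on Table~\ref{tab}. For example, a factor with $t$ nonzero entries has at most $t$ nonzero columns. Hence LR-S has format $(\binom{Dt}{t},2t,2)$ and $L_0=O(t\log D)$, which is linear rather than quadratic in $t$.
\end{itemize}

\paragraph*{Noise-unaware estimation}
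The companion result \cite[Theorem~2]{qin} concerns minimizers of $g(\rho)=\|\cA\rho-\wh p\|_2^2$. Let $\gamma_1,\gamma_2\ge0$ satisfy, for all $U\in\T$,
\begin{equation}\label{eq:gamma}
-\ip{\cA\rho^\star}{\cA U}\le\gamma_1,\qquad \ip{\cA(I/D-\rho^\star)}{\cA U}\le\gamma_2.
\end{equation}
In \cite{qin} these constants are introduced through pairs of states, but are then applied to differences, in the form $\ip{\cA\rho^\star}{\cA U}\ge\gamma_1\ip{\rho^\star}{U}$ and $\ip{\cA(I/D-\rho^\star)}{\cA U}\le-\gamma_2\ip{\rho^\star}{U}$. We again follow the usage in the proof. It implies \eqref{eq:gamma}, because $|\ip{\rho^\star}{U}|\le1$.

\begin{theorem}\label{thm:unaware}
Let $\X$ have format $(J,P,m)$, assume \eqref{eq:params} and \eqref{eq:gamma}, and let $L\ge L_0$. With probability at least $1-e^{-L}$, every $\wh\rho\in\X$ with $g(\wh\rho)\le g(\rho^\star)$ satisfies
\[
\|\wh\rho-\rho^\star\|_1\le\frac{24\sqrt{\rank(\rho^\star)}}{\alpha_1}\,\varepsilon+\frac{4\sqrt{\rank(\rho^\star)}\,\big(\lambda(1-a)\gamma_2+a\gamma_1\big)}{\alpha_1},
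\]
where $\varepsilon$ is as in \eqref{eq:main}.
\end{theorem}

Appendix~\ref{app:unaware} contains the proof. With $L=C_0\log\Nt$ and under \eqref{eq:threshold}, this is the bound of \cite[Theorem~2]{qin}.

\section{Necessity of a Threshold}

This section is not used in the proofs of the theorems. It shows that \eqref{eq:target} cannot hold for every $M$.

A Haar-random unit vector $w\in\C^D$ satisfies \cite{harrow}
\begin{equation}\label{eq:haar}
\E(ww^\dagger)^{\otimes j}=\frac{\sum_{\pi\in S_j}\Pi_\pi}{D(D+1)\cdots(D+j-1)},
\end{equation}
where $\Pi_\pi$ permutes the tensor factors. Unit vectors $w_1,\dots,w_K$ form a spherical $3$-design if their uniform average satisfies \eqref{eq:haar} for $j\le3$. The associated POVM is $A_k=(D/K)w_kw_k^\dagger$, with $Q=1$.

\begin{proposition}\label{prop:counter}
Let $d=2$ and $a=\lambda=0$. Let $\X=\{e_ie_i^\dagger:i\in[D]\}$, which is the class LR-S with $r=t=1$, and let $\rho^\star=e_1e_1^\dagger$. For all large $n$ there is a spherical $3$-design for which \eqref{eq:params} holds with $\beta\le2\alpha_1^2$ and $b/\alpha_1=\Theta(D^{1/4})$, and which has the following property. For every $M\ge1$, with probability at least $1-2MD^{-1/4}$, every minimizer of $f$ has $\|\wh\rho-\rho^\star\|_1=2$.
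\end{proposition}

Appendix~\ref{app:counter} contains the proof. Here $\log\Nt=\Theta(n)$. For $M=n^2$, the right side of \eqref{eq:target} is $O(n^{-1/2})$ under either reading of $\beta$, while the error equals $2$ with probability tending to one. Theorem~\ref{thm:aware} gives exact recovery from $O(nD^{1/4})$ shots, which is within a factor $O(n)$ of what this estimator needs. The cause is that three moments do not control tails. Helsen and Walter \cite{hw} observed the same phenomenon for Clifford shadow estimation.

\section{Conclusion}

In this paper, we derived the least-squares guarantees for ten classes of quantum states from one linear-algebra lemma and one scalar tail bound. A class enters only through the number, dimension and degree of its parameterizations, so the argument applies to tensor networks on any graph. The rate \eqref{eq:target} holds above the threshold \eqref{eq:threshold} and can fail below it. We have not determined the smallest valid threshold for particular ensembles. Sharper tail bounds for a single direction would lower it, with no change to Lemma~\ref{lem:norming}.

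\appendix

\section{Proof of Lemma~\ref{lem:norming}}\label{app:lemma}

Split $\T$ according to the $J$ maps. It suffices to find a suitable set of size at most $(e(1+m^2))^P$ in each nonempty piece and take the union. So assume that $J=1$, and call the map $\phi$.

Put $h=mP$ and $W=\operatorname{span}\{U^{\otimes h}:U\in\T\}$. The tensor-valued polynomial $(\phi(x)-\rho^\star)^{\otimes h}$ has $P$ variables and degree at most $m^2P$. The span of its coefficients contains its values, their scalar multiples, and limits of these. It therefore contains $W$, and counting monomials gives
\[
H:=\dim W\le\binom{P+m^2P}{P}\le\big(e(1+m^2)\big)^P\le6^{h},
\]
where the last step uses $e(1+m^2)\le6^m$ for integers $m\ge1$.

By compactness, choose $U_1,\dots,U_H\in\T$ maximizing $|\det(U_1^{\otimes h},\dots,U_H^{\otimes h})|$, computed in a fixed basis of $W$. The maximum is positive because the tensors $U^{\otimes h}$ span $W$. By Cramer's rule and maximality, every $U\in\T$ has an expansion
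\[
U^{\otimes h}=\sum_{i=1}^Hc_i\,U_i^{\otimes h},\qquad |c_i|\le1.
\]
Applying $\ell^{\otimes h}$ gives $|\ell(U)|^h\le H\max_i|\ell(U_i)|^h$. Take $h$-th roots and set $\cN=\{U_1,\dots,U_H\}$. \qed

\section{Proof of Theorem~\ref{thm:aware}}\label{app:aware}

We use Bernstein's inequality \cite[Theorem~2.10]{blm}: if $Y_i$ are independent real random variables with $|Y_i|\le b$ and $\sum_i\E Y_i^2\le v$, then for $u>0$,
\[
\mathbb P\Big(\Big|\sum_i(Y_i-\E Y_i)\Big|>\sqrt{2vu}+\frac{bu}{3}\Big)\le2e^{-u}.
\]

Fix $U\in\T$. To a shot of setting $q$ with outcome $k$, assign the value $\ip{A_{q,k}}{U}$. These $QM$ values are independent and bounded by $b$, and their centered sum is $M\ip{\eta}{\cA U}$. By \eqref{eq:p} and \eqref{eq:params}, their second moments add up to
\[
M\sum_{q,k}p_{q,k}(\rho^\star)\ip{A_{q,k}}{U}^2\le M\Big(\kappa\beta+(1-a)\lambda\beta+\frac{a\alpha_2}{K}\Big)=MV.
\]
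Taking $u=3L$ gives $|\ip{\eta}{\cA U}|\le\varepsilon$ except with probability $2e^{-3L}$. The set $\cN$ of Lemma~\ref{lem:norming} does not depend on the data. A union bound over $\cN$, followed by the lemma, shows that
\begin{equation}\label{eq:uniform}
\max_{U\in\T}|\ip{\eta}{\cA U}|\le6\varepsilon
\end{equation}
except with probability $2e^{-2L}\le e^{-L}$.

Assume \eqref{eq:uniform}. Let $\Delta=\wh\rho-\rho^\star$, which we may take to be nonzero, and let $U=\Delta/\|\Delta\|_F\in\T$. By \eqref{eq:p}, the condition $f(\wh\rho)\le f(\rho^\star)$ reads $\|\kappa\cA\Delta-\eta\|_2^2\le\|\eta\|_2^2$. Expanding and dividing by $\kappa\|\Delta\|_F$ gives
\begin{equation}\label{eq:basic}
\kappa\alpha_1\|\Delta\|_F\le\kappa\|\cA U\|_2^2\,\|\Delta\|_F\le2\ip{\eta}{\cA U}\le12\varepsilon.
\end{equation}
The quadratic form of $\Delta$ is nonnegative on $\ker\rho^\star$, so $\Delta$ has at most $\rank(\rho^\star)$ negative eigenvalues. Since $\trace\Delta=0$, they account for half of $\|\Delta\|_1$. Cauchy--Schwarz then gives the known inequality (see \cite{coles})
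\begin{equation}\label{eq:trace}
\|\Delta\|_1\le2\sqrt{\rank(\rho^\star)}\,\|\Delta\|_F.
\end{equation}
Together, \eqref{eq:basic} and \eqref{eq:trace} prove \eqref{eq:main}. Finally, $L=C_0\log\Nt$ is allowed by \eqref{eq:match}, and \eqref{eq:threshold} implies $\varepsilon\le(\sqrt6+1)\sqrt{VL/M}$. This gives \eqref{eq:target}. \qed

\section{Proof of Theorem~\ref{thm:unaware}}\label{app:unaware}

Assume \eqref{eq:uniform}, whose proof is valid for all $a,\lambda\in[0,1]$, and define $\Delta$ and $U$ as before. By \eqref{eq:p}, $\wh p=\cA\rho^\star+\eta+\xi$, where
\[
\xi=\lambda(1-a)\,\cA(I/D-\rho^\star)-a\,\cA\rho^\star+\frac aK\mathbf 1.
\]
The condition $g(\wh\rho)\le g(\rho^\star)$ reads $\|\cA\Delta-\eta-\xi\|_2^2\le\|\eta+\xi\|_2^2$. Expanding, and using \eqref{eq:gamma} and $\ip{\mathbf 1}{\cA U}=Q\trace U=0$, we get
\[
\alpha_1\|\Delta\|_F\le2\ip{\eta+\xi}{\cA U}\le12\varepsilon+2\big(\lambda(1-a)\gamma_2+a\gamma_1\big).
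\]
Now apply \eqref{eq:trace}. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We use the standard construction of a design from moduli and phases (see \cite{iosue}), and make one modulus large.

\paragraph*{The moduli} We seek $y\in[0,\infty)^D$ with largest entry $D^{1/4}$ and
\begin{equation}\label{eq:moments}
\frac1D\sum_{i=1}^Dy_i^j=\frac{j!\,D^j}{D(D+1)\cdots(D+j-1)},\qquad j=1,2,3.
\end{equation}
Let one entry be $D^{1/4}$. Let $\lfloor D/2\rfloor$, $\lfloor D/6\rfloor$ and $\lfloor D/30\rfloor$ entries be $z_1$, $z_2$ and $z_3$ respectively, and let the rest be zero. The large entry contributes $D^{j/4-1}\to0$, so as $D\to\infty$ the coefficients of \eqref{eq:moments} converge to those of
\[
\frac{z_1^j}{2}+\frac{z_2^j}{6}+\frac{z_3^j}{30}=j!,\qquad j=1,2,3.
\]
This system has the solution $(1,2,5)$. Its Jacobian there is a Vandermonde matrix with rescaled rows and columns, so it is invertible. By the implicit function theorem, \eqref{eq:moments} has a solution near $(1,2,5)$ for all large $D$.

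\paragraph*{The design} Let $w_1,\dots,w_K$ be the orbit of the unit vector $(\sqrt{y_i/D})_{i\in[D]}$ under permutations of the coordinates and multiplication of individual coordinates by fourth roots of unity. Consider a monomial of degree $j\le3$ in $w$ and degree $j$ in $\overline w$. Unless it is a monomial in the $|w(i)|^2$, averaging over phases makes it vanish, both on the orbit and under Haar measure. Otherwise, averaging over permutations turns it into a symmetric polynomial of degree at most $3$ in the $|w(i)|^2$. On the unit sphere this is an affine function of $\sum_i|w(i)|^4$ and $\sum_i|w(i)|^6$. By \eqref{eq:haar} and \eqref{eq:moments}, both sums equal their Haar means on the orbit. Hence the orbit is a $3$-design.

\paragraph*{The parameters} Put $Y_i(k)=D|w_k(i)|^2$, so that $\ip{A_k}{e_ie_i^\dagger}=Y_i(k)/K$, and let $\E_k$ denote the uniform average over $k$. By symmetry it suffices to consider $U=(e_2e_2^\dagger-e_1e_1^\dagger)/\sqrt2$. From \eqref{eq:haar},
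\[
\alpha_1=\alpha_2=\frac{\E_k(Y_1-Y_2)^2}{2K}=\frac{D}{K(D+1)},\qquad
\frac{\E_k[(Y_1-Y_2)^2Y_1]}{2K^2}=\frac{2D^2}{K^2(D+1)(D+2)}\le2\alpha_1^2.
\]
The second quantity is the weighted sum in \eqref{eq:params} for $\sigma=\rho^\star$. For $\sigma=I/D$ that sum is $\alpha_1/K\le2\alpha_1^2$. Also $b=D^{1/4}/(\sqrt2K)$. By symmetry, these values are the same for every target in $\X$.

\paragraph*{The estimator} The norm $\|\cA(e_ie_i^\dagger)\|_2$ does not depend on $i$. Given outcomes $k_1,\dots,k_M$, least squares therefore selects an index maximizing $S_i=\sum_{j=1}^MY_i(k_j)$. All terms are nonnegative, and some $i$ has $Y_i(k_1)=D^{1/4}$. So $\rho^\star$ can be a minimizer only if $S_1\ge D^{1/4}$. Outcome $k$ has probability $Y_1(k)/K$, which gives $\E S_1=M\,\E_kY_1^2\le2M$. By Markov's inequality, $\rho^\star$ is a minimizer with probability at most $2MD^{-1/4}$. Every other $\rho\in\X$ has $\|\rho-\rho^\star\|_1=2$. \qed

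\end{document}
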